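# Exact Settling Times for Single Parameter Adaptive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— A known bound for the self-tuning regulator limits the mean square state of a scalar linear system from the tenth time step on, whatever the value of the unknown parameter. This paper determines how early such a bound can hold, and how much nonlinearity it tolerates. The system is $x_{k+1}=a|x_k|^\beta\operatorname{sgn}x_k+u_k+w_k$, with $x_0=0$, Gaussian noise, unconstrained input, known $\beta>0$ and unknown $a\in\mathbb R$. First, we prove that some control law bounds $\mathbb Ex_t^2$ uniformly in $a$ at time $t\ge3$ if and only if $\beta<4\cos^2\frac{\pi}{t-1}$. Second, we find exactly which moments the self-tuning regulator bounds, and show that no continuous law reaches a mean square bound more than one step before it. For $\beta=1,2,3$ the best settling times are $5,6,8$ among all laws, but $6,13,61$ among continuous laws. The gap becomes exponential as $\beta\uparrow4$. Third, for $\beta<4$ the worst-case regret per step of the regulator is $(1+o(1))/t$, and no law has a smaller constant.**

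## I. INTRODUCTION

The self-tuning regulator [1] estimates a plant by least squares and acts as if the estimate were correct. Most of its theory is asymptotic. For linear plants, the optimal logarithmic growth of the regret was identified in [7] and [3]. For a scalar plant with one unknown coefficient multiplying a nonlinearity of degree $\beta$, Guo [4] discovered that almost sure stabilization is possible precisely when $\beta<4$. Later work treated several parameters [12], bounded noise [8], irregular nonlinearities [10] and an unknown exponent [9]. These results decide whether the loop is eventually stable.

A different kind of guarantee was given by Rantzer [11]. For the linear first order system, his Theorem 6 states that the self-tuning regulator achieves

$$\mathbb Ex_t^2\le1+\frac{704(t-2)^2}{(t-9)^3},\qquad t\ge10.$$

The unknown parameter appears neither in the bound nor in the starting time. However unstable the plant is, the transient is over after a fixed number of steps. The height of the transient has been studied by Ho [5], who computed the minimax peak for bounded noise and a bounded parameter interval, and found that probing is harmful for that criterion.

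This paper determines the duration of the transient, for Gaussian noise and every power nonlinearity. Guo's exponent 4 turns out to be the limit of a sequence of finite time thresholds $4\cos^2(\pi/n)$, $n\ge3$, of which the linear system is the first. The optimal duration is attained by a single probing input that is singular at the origin. For $\beta$ near 4, every continuous law needs exponentially longer. To our knowledge, neither the thresholds nor this gap have been established before.

Two ingredients come from the stabilizability literature. The use of a Gaussian prior in lower bounds and the role of the polynomial $z^2-\beta z+\beta$ go back to [4], [12]. The fact that an associated recursion terminates when $\beta<4$ is used, for example, in [10, Lemma 3.6]. What we add is a matching pair of finite time estimates, which weigh the size of a burst against the probability of the quiet period that causes it.

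Section II contains preliminaries. Arbitrary control laws are treated in Section III, self-tuning and continuous laws in Section IV, and the regret in Section V.

## II. NOTATION AND PRELIMINARIES

Throughout, $w_0,w_1,\dots$ are independent standard normal variables, $\phi$ is their density and $W_t=w_0^2+\dots+w_t^2$. We write $\mathbb E[\,\cdot\,;A]$ for expectation restricted to an event $A$, and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$ may change between lines and never depend on the unknown parameter. For a normal variable $z$ with any mean and standard deviation $\sigma$,

$$\mathbb P[|z|\ge\sigma]\ge\mathbb P[|w_0|\ge1]>0.3.\tag{1}$$

Fix $\beta>0$ and put $f(x)=|x|^\beta\operatorname{sgn}x$. Then

$$|f(x+y)-f(x)|\le C|y|^{\min(\beta,1)}(|x|+|y|)^{\max(\beta-1,0)}.\tag{2}$$

The results are expressed through the sequence

$$s_0=0,\qquad s_1=1,\qquad s_{j+1}=\beta(s_j-s_{j-1}).$$

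For $\beta<4$, write $\beta=4\cos^2\theta$ with $0<\theta<\pi/2$, and let $J\ge2$ be the largest integer strictly below $\pi/\theta$. We call $\beta$ a *threshold exponent* if $\pi/\theta$ is an integer. Examples are $\beta=1,2,3$. For $\beta\ge4$, put $J=\infty$.

*Proposition 1:* If $\beta\ge4$, then $s_j$ is strictly increasing. If $\beta<4$, then $s_j=\beta^{(j-1)/2}\sin(j\theta)/\sin\theta$ and

$$s_0<s_1<\dots<s_{J-1},\qquad 0<s_J\le s_{J-1}.$$

The equality $s_J=s_{J-1}$ holds exactly at threshold exponents. In that case $s_{J+1}=0$ and $\beta s_J\ge1$.

*Proposition 2:* Given a real sequence $L_k$ and an integer $t$, put $\Delta_k=L_k-L_{k-1}$ and $\Phi_j=s_j\Delta_{t-j}-s_{j-1}L_{t-j}$. Then

$$\Phi_j-\Phi_{j+1}=(s_j-s_{j-1})(L_{t-j}-\beta\Delta_{t-j-1}).$$

*Proposition 3:* Let $x_k=v_k+w_{k-1}$, where $v_k$ is a measurable function of $w_0,\dots,w_{k-2}$. For $q>0$ there are $C$ and $t_0$, depending only on $\beta$ and $q$, such that

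$$\mathbb E\big[f(x_1)^2+\dots+f(x_t)^2\big]^{-q}\le Ct^{-q},\qquad t\ge t_0.$$

The propositions are proved in the Appendix.

## III. THE SETTLING TIME FOR ARBITRARY CONTROL LAWS

Consider the system

$$x_{k+1}=af(x_k)+u_k+w_k,\qquad x_0=0.\tag{3}$$

A *control law* specifies a constant $u_0$ and each later $u_k$ as a Borel function of $x_1,\dots,x_k$. It may depend on $\beta$, but not on $a$. Its *settling time* is the least $T\ge2$ such that $\sup_{a\in\mathbb R}\mathbb Ex_t^2<\infty$ for every $t\ge T$. Write

$$f_k=f(x_k),\qquad X_k=\sum_{i=1}^kf_i^2,\qquad Y_k=\sum_{i=1}^kf_iw_i,\qquad v_{k+1}=af_k+u_k.$$

Then $x_t=v_t+w_{t-1}$ and $\mathbb Ex_t^2=1+\mathbb Ev_t^2$. With $y_i=x_{i+1}-u_i$, the least squares estimate is

$$\hat a_k=\frac{\sum_{i=1}^{k-1}f_iy_i}{X_{k-1}}=a+\frac{Y_{k-1}}{X_{k-1}},\qquad k\ge2.$$

We shall use the laws

$$u_0=0,\qquad u_1=\lambda e^{1/|x_1|}f_1,\qquad u_k=-\hat a_kf_k\quad(k\ge2),\tag{4}$$

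with all inputs set to zero on the null event $x_1=0$. The choice $\lambda=0$ is the *self-tuning regulator*. For $\beta=1$, it is the controller studied in [11].

*Theorem 4:* Let $t\ge3$.

(a) If $\beta\ge4\cos^2\frac\pi{t-1}$, then $\sup_a\mathbb E|x_t|=\infty$ for every control law.

(b) If $\beta<4\cos^2\frac\pi{t-1}$, then the law (4) with $\lambda\ge1$ gives $\sup_a\mathbb E|x_t|^p<\infty$ for every $p>0$. Moreover, $\sup_a\mathbb Ex_t^2\to1$ as $\lambda\to\infty$.

*Remark 1.* The minimax value of $\mathbb Ex_t^2$ is thus either infinite or equal to 1, the value for a known plant. No law settles if $\beta\ge4$. For $\beta<4$, the smallest settling time is

$$T_{\rm all}=\lfloor\pi/\theta\rfloor+2.$$

Part (b) concerns time $t$ only, and is paid for by very large earlier states. The numbers $4\cos^2(\pi/n)$ also arise, from a positivity condition on the same recursion, in the theory of subfactors [6].

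The proof uses two lemmas. For the first, let $\mathbb P_M$ denote the model in which $a$ is drawn from $N(0,M^2)$, independently of the noise, with $M\ge1$. Then $\sup_a\mathbb E|x_t|^p\ge\mathbb E_M|x_t|^p$. Under any law, the density of $(a/M,x_1,\dots,x_k)$ is

$$\phi(a/M)\prod_{i=0}^{k-1}\phi(x_{i+1}-af_i-u_i).\tag{5}$$

Put $Z_k=M^{-2}+X_k$ and $\mathcal G_k=\sigma(x_1,\dots,x_k)$. Completing the square in (5) shows that $a$ and $x_{k+1}$ are conditionally normal given $\mathcal G_k$, with

$$\operatorname{Var}(a\mid\mathcal G_k)=\frac1{Z_{k-1}},\qquad\operatorname{Var}(x_{k+1}\mid\mathcal G_k)=\frac{Z_k}{Z_{k-1}}.\tag{6}$$

The first lemma says that an estimation error made $j$ steps ago is raised to the power $s_j$, whatever the controller does in between.

*Lemma 5:* Let $p>0$, $1\le j\le J$ and $m=t-1-j\ge0$. For any control law, define

$$\tilde a=-u_{m+1}/f_{m+1},\qquad B=\{|x_1|,\dots,|x_m|\le1\le|x_{m+1}|\}.$$

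There is $c>0$, depending only on $\beta,p,t$, such that for all $M\ge1$

$$\mathbb E_M|x_t|^p\ge c\,\mathbb E_M\big[|a-\tilde a|^{ps_j}|x_{m+1}|^{ps_{j+1}};B\big].$$

*Proof.* We first show that, conditionally on $\mathcal G_{m+2}$, the inequality

$$|x_t|\ge|x_{m+2}|^{s_j}Z_{m+1}^{-s_{j-1}/2}\tag{7}$$

has probability at least $0.3^{j-1}$. For $j=1$ it is an identity. For $j\ge2$, apply Proposition 2 with $L_k=\frac12\log Z_k$. By (1) and (6), with conditional probability at least $0.3^{j-1}$ we have

$$\log|x_{k+1}|\ge\Delta_k,\qquad m+2\le k\le t-1.$$

Then $L_{k+1}\ge\beta\Delta_k$ for these $k$, so

$$\log|x_t|\ge\Phi_1\ge\dots\ge\Phi_{j-1}=\frac{s_j}\beta L_{m+2}-s_{j-1}L_{m+1}.$$

Since $L_{m+2}\ge\beta\log|x_{m+2}|$, this gives (7).

Next, $x_{m+2}=(a-\tilde a)f_{m+1}+w_{m+1}$. Given $a$ and $\mathcal G_{m+1}$, we therefore have $|x_{m+2}|\ge|a-\tilde a||f_{m+1}|$ with probability at least $1/2$. On $B$ we also have $Z_{m+1}\le(m+2)f_{m+1}^2$. Take the two conditional expectations in turn and use $\beta(s_j-s_{j-1})=s_{j+1}$. □

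From now on, $L_k=\frac12\log X_k$ and $D_k=\max(0,-L_k)$. The sequence $L_k$ is nondecreasing and $D_k$ is nonincreasing. The second lemma is a pathwise counterpart of the first.

*Lemma 6:* Let $\beta<4$, $t\ge J+2$ and $x_1\ne0$. Suppose that $R\ge2$ and that the inputs have the form $u_k=-\bar a_kf_k$, where

$$|w_k|+|\bar a_k-a|\sqrt{X_{k-1}}\le R,\qquad2\le k<t.\tag{8}$$

Then $|v_t|\le R^Ce^{\Psi_t}$, where $C$ depends only on $\beta$ and $\Psi_t$ is the largest of the numbers

$$-s_{j-1}L_{t-j}\quad(2\le j<J),\qquad\Phi_J=-s_JL_{t-J-1}-(s_{J-1}-s_J)L_{t-J}.$$

*Proof.* Put $b=(\beta+1)\log R$. By (8),

$$|x_{k+1}|\le R\sqrt{X_k/X_{k-1}},\qquad2\le k<t.\tag{9}$$

Together with $X_{k+1}\le2\max(X_k,f_{k+1}^2)$, this gives

$$L_{k+1}\le\max(L_k,\beta\Delta_k)+b.\tag{10}$$

Also $|v_t|\le R|f_{t-1}|/\sqrt{X_{t-2}}$, so (9) yields

$$\log|v_t|\le b+\beta\Delta_{t-2}-L_{t-2}=b+\Phi_2.$$

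Let $j$ be the first index in $\{2,\dots,J-1\}$ with $\Delta_{t-j}\le b$, and let $j=J$ if there is none. For $2\le i<j$, inequality (10) forces $L_{t-i}\le\beta\Delta_{t-i-1}+b$. Proposition 2 then gives $\Phi_i\le\Phi_{i+1}+(s_i-s_{i-1})b$. Summing over $i$,

$$\log|v_t|\le\Phi_j+s_{j-1}b.$$

If $j<J$, then $\Phi_j\le s_jb-s_{j-1}L_{t-j}$. In both cases $\log|v_t|\le\Psi_t+2s_{J-1}b$. □

Each number in the definition of $\Psi_t$ is at most $-sL_{t-J-1}$ for some $s\in[1,s_{J-1}]$. Hence

$$\Psi_t\le\max(-L_{t-J-1},\,-s_{J-1}L_{t-J-1})\le s_{J-1}D_1.\tag{11}$$

For the laws (4), condition (8) holds with $R=R_t$, where

$$R_t=2+\max_{1\le k\le t}|w_k|+\max_{1\le k\le t}\frac{|Y_k|}{\sqrt{X_k}}\le2+2\sqrt{W_t}\tag{12}$$

by the Cauchy–Schwarz inequality. Thus all moments of $R_t$ are bounded uniformly in $a$ and $\lambda$.

*Proof of Theorem 4.* (a) The hypothesis means that either $t\le J+1$, or $t=J+2$ and $\beta$ is a threshold exponent.

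In the first case, use Lemma 5 with $j=t-1$ and $m=0$. Since $a$ is independent of $x_1$, (1) gives $\mathbb E_M|x_t|^p\ge cM^{ps_{t-1}}$. This also applies to $t=2$, so every law satisfies

$$\sup_a\mathbb E|x_t|^p=\infty,\qquad 2\le t\le J+1,\quad p>0.\tag{13}$$

In the second case, take $j=J$, $m=1$ and $p=1$, and recall that $s_{J+1}=0$. Condition first on $\mathcal G_2$ and then on $\mathcal G_1$. By (1) and (6),

$$\mathbb E_M|x_t|\ge c\,\mathbb E\big[(M^{-2}+|x_1|^{2\beta})^{-s_J/2};\,|x_1|\le1\big].$$

The right side diverges as $M\to\infty$, because $x_1=u_0+w_0$ and $\beta s_J\ge1$.

(b) Now either $t\ge J+3$, or $t=J+2$ and $d=s_{J-1}-s_J>0$. Put $(K,\delta)=(0,1)$ in the first case and $(K,\delta)=(s_J/d,\min(1,d))$ in the second. From (11) and the definition of $\Psi_t$, respectively,

$$\Psi_t\le-\delta(L_2-KD_1)\le0\quad\text{on }G=\{L_2\ge KD_1\}.\tag{14}$$

Outside $G$ we have $|x_1|<1$ and $|x_2|<|x_1|^{-K}$. Note that

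$$x_2=\big(a+\lambda e^{1/|x_1|}\big)f_1+w_1.$$

Suppose that $G$ fails, $n\le1/|x_1|<n+1$ and $|w_1|\le n$. Then

$$\big|a+\lambda e^{1/|x_1|}\big|\le(n+1)^\beta\big((n+1)^K+n\big).$$

On this range the function $r\mapsto\lambda e^{1/r}$ has derivative at most $-e^n$. Hence $|x_1|$ is confined to a deterministic interval of length at most $Cn^Ce^{-n}$. Adding the probability that $|w_1|>n$ gives

$$\mathbb P\big[G^c,\ n\le1/|x_1|<n+1\big]\le Cn^Ce^{-n},$$

uniformly in $a$ and $\lambda\ge1$. On this event $e^{\Psi_t}\le(n+1)^{\beta s_{J-1}}$ by (11). Together with (14), this bounds every moment of $e^{\Psi_t}$ uniformly in $a$ and $\lambda\ge1$. By Lemma 6 and (12), the same holds for $v_t$ and $x_t$.

Finally, for fixed $n$, the conditions $1/n\le|x_1|\le n$ and $|w_1|,|x_2|\le n$ confine $|x_1|$ to an interval of length $O(1/\lambda)$. Thus $L_2\to\infty$ in probability as $\lambda\to\infty$, uniformly in $a$. By (14), $v_t\to0$ in the same sense. Its fourth moments are bounded, so $\sup_a\mathbb Ev_t^2\to0$. □

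## IV. MOMENT BOUNDS FOR SELF-TUNING AND CONTINUOUS CONTROL

Call a law *regular* if, for each $k$ and $r>1$, the input $u_k$ stays bounded on the cube $[\epsilon,r\epsilon]^k$ as $\epsilon\downarrow0$. Every *continuous* law, meaning that each $u_k$ is continuous on $\mathbb R^k$, is regular.

The self-tuning regulator is regular too. Indeed, $\hat a_k$ is a weighted average of the ratios $y_i/f_i$. On the cube this gives $|u_k|\le r^\beta\max_{1\le i<k}|x_{i+1}-u_i|$, so $u_k=O(\epsilon)$ by induction.

Times $2\le t\le J+1$ are covered by (13). For later times, define

$$p_t=\min_{1\le j\le J}\frac{t-1-j}{\beta s_j}.$$

*Theorem 7:* Let $\beta<4$, $t\ge J+2$ and $p>0$.

(a) The self-tuning regulator has $\sup_a\mathbb E|x_t|^p<\infty$ if and only if $p<p_t$.

(b) There is a continuous law, the same for all $t$ and $p$, with $\sup_a\mathbb E|x_t|^p<\infty$ whenever $p<p_t$.

(c) Every regular law has $\sup_a\mathbb E|x_t|^p=\infty$ when $p>p_t$. If $\beta$ is a threshold exponent, this also holds for $p=p_t$.

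*Remark 2.* For the linear system, $p_t=t-3$. In general, the settling time of the self-tuning regulator is

$$T_{\rm st}=2+\Big\lfloor\max_{1\le j\le J}(j+2\beta s_j)\Big\rfloor.$$

The best settling time $T_{\rm cont}$ among continuous laws is $T_{\rm st}$ or $T_{\rm st}-1$. It equals $T_{\rm st}$ if $\beta$ is a threshold exponent or the maximum is not an integer. Some values are:

| $\beta$ | $1$ | $2$ | $3$ | $2+\sqrt2$ | $2+\sqrt3$ |
|---|---|---|---|---|---|
| $T_{\rm all}$ | 5 | 6 | 8 | 10 | 14 |
| $T_{\rm cont}=T_{\rm st}$ | 6 | 13 | 61 | 280 | 5416 |

*Remark 3.* Let $\beta\uparrow4$. Then $\pi/\theta=2\pi/\sqrt{4-\beta}+o(1)$ and $\cos^J\theta\to1$. Also $\theta<\pi-(J-1)\theta\le2\theta$, so Proposition 1 shows that $s_{J-1}$ is of order $2^J$. Consequently

$$T_{\rm all}=\frac{2\pi}{\sqrt{4-\beta}}+O(1),\qquad c\,2^{T_{\rm all}}\le T_{\rm cont}\le C\,2^{T_{\rm all}},$$

with absolute constants.

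*Proof of Theorem 7.* The three cases $p<p_t$, $p>p_t$ and $p=p_t$ are treated in turn.

*The case $p<p_t$.* We claim that

$$\beta p_t\Psi_t\le D_1+\dots+D_{t-1}.\tag{15}$$

For $2\le j<J$, the definition of $p_t$ gives $\beta p_ts_{j-1}D_{t-j}\le(t-j)D_{t-j}$. With $m=t-J-1$, it also gives

$$\beta p_t\Phi_J\le\beta p_t\big[s_J(D_m-D_{m+1})+s_{J-1}D_{m+1}\big]\le mD_m+D_{m+1}.$$

Since $D_k$ is nonincreasing, (15) follows. Now $e^{D_k}\le\max(1,|x_k|^{-\beta})$, so Lemma 6 implies

$$|v_t|^p\le R^{Cp}\prod_{k=1}^{t-1}\max\big(1,|x_k|^{-p/p_t}\big).$$

Choose $r>1$ with $rp<p_t$. The conditional density of each $x_k$ given the past is at most one. By successive conditioning, the $r$th power of the product has expectation at most

$$\Big(1+\int_{-1}^1|x|^{-rp/p_t}\,dx\Big)^{t-1}<\infty.$$

Hölder's inequality and (12) prove the sufficiency in (a).

For (b), put $u_0=u_1=0$ and $u_k=-\bar a_kf_k$ for $k\ge2$, where

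$$\bar a_k=\frac{\sum_{i=1}^{k-1}f_iy_i}{X_{k-1}+e^{-S_k}},\qquad S_k=\sum_{i=1}^{k-1}y_i^2.$$

This law is continuous. Since $|\hat a_k|\sqrt{X_{k-1}}\le\sqrt{S_k}$ and $X_{k-1}\ge e^{-2D_1}$,

$$|\bar a_k-\hat a_k|\sqrt{X_{k-1}}\le\sqrt{S_k}\min\big(1,e^{2D_1-S_k}\big)\le1+\sqrt{2D_1}.$$

Thus (8) holds with $R=3+2\sqrt{W_t}+\sqrt{2D_1}$. This variable depends only on the noise and has all moments, so the preceding argument applies.

*The case $p>p_t$.* Fix a regular law. Let $j$ attain the minimum in the definition of $p_t$, and put $m=t-1-j=\beta p_ts_j\ge1$. Fix $r,H>1$. For small $\epsilon$ and $1\le M\le\epsilon^{-\beta}$, all arguments of $\phi$ in (5), with $k=m+1$, are uniformly bounded on the set

$$a/M\in[1,2],\qquad x_1,\dots,x_m\in[\epsilon,r\epsilon],\qquad|x_{m+1}|\le H.\tag{16}$$

The density is therefore bounded below on (16), independently of $\epsilon$ and $M$.

Take $M=\epsilon^{-\beta}$. The event that $x_1,\dots,x_m\in[\epsilon,2\epsilon]$ and $x_{m+1}\in[1,2]$ has probability at least $c\epsilon^m$. On it, $Z_m\le C\epsilon^{2\beta}$. Conditioning on $\mathcal G_{m+1}$ in Lemma 5 and using (1) and (6) gives

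$$\mathbb E_M|x_t|^p\ge c\,\epsilon^{m-\beta ps_j}\to\infty\qquad(\epsilon\downarrow0).$$

*The case $p=p_t$.* Keep $j$ and $m$, and put $q=ps_j=m/\beta$. Suppose that a regular law has $\sup_a\mathbb E|x_t|^p<\infty$. Regard $\tilde a$ as a function of $x_1,\dots,x_{m+1}$ and rescale it:

$$g_\epsilon(z)=\epsilon^\beta\,\tilde a(\epsilon z_1,\dots,\epsilon z_m,z_{m+1}),\qquad z\in Q=[1,r]^m\times\{1\le|z_{m+1}|\le H\}.$$

For $M=1$, the random variable on the right side of Lemma 5 is integrable. Its integral over the event (16) tends to zero, since the probability of that event does. The density bound and $\epsilon^m=\epsilon^{\beta q}$ then give

$$\int_1^2\!\int_Q|\epsilon^\beta a-g_\epsilon(z)|^q\,dz\,da\to0.$$

Hence

$$g_\epsilon\to0\ \text{ in measure on }Q,\ \text{ for all }r,H>1.\tag{17}$$

For the self-tuning regulator, $\tilde a=\hat a_{m+1}$ and $u_1,\dots,u_m=O(\epsilon)$. Therefore

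$$g_\epsilon(z)\to\frac{f(z_m)z_{m+1}}{f(z_1)^2+\dots+f(z_m)^2}\ne0.$$

This contradicts (17) and completes (a).

For a threshold exponent, the minimum defining $p_t$ is attained at $j=J$, and $s_{J+1}=0$. Apply Lemma 5 again, now with $M=\epsilon^{-\beta}$. Restrict the expectation to $\alpha=a/M\in[1,2]$ and to the part $Q'$ of $Q$ where $z_1,\dots,z_{m-1}\le2$.

The inputs $u_0,\dots,u_{m-1}$ do not depend on $z_m$. For small $\epsilon$, every factor of (5) except the last is thus bounded below by a constant *independent of $r$ and $H$*. Since $M^q\epsilon^m=1$,

$$\mathbb E_M|x_t|^p\ge c\int_1^2\!\int_{Q'}|\alpha-g_\epsilon(z)|^q\,\phi\big(z_{m+1}-\alpha f(z_m)-u_m\big)\,dz\,d\alpha.$$

For fixed $r$, the mean $\alpha f(z_m)+u_m$ stays bounded. By (1), we can choose $H$ so that the last factor has integral at least $1/4$ over $1\le|z_{m+1}|\le H$. By (17), $|\alpha-g_\epsilon|\ge1/2$ outside a set of vanishing measure. It follows that

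$$\liminf_{\epsilon\downarrow0}\mathbb E_M|x_t|^p\ge c\,(r-1),$$

with $c$ independent of $r$. Letting $r\to\infty$ gives a contradiction and completes (c). □

## V. A SHARP REGRET BOUND

The last result shows that a bound of the form given in [11] holds throughout the range $\beta<4$, and identifies its asymptotic constant.

*Theorem 8:* Let $\beta<4$. For each fixed $\lambda\ge0$, the law (4) satisfies

$$\sup_a\mathbb Ex_t^2=1+\frac{1+o(1)}t\qquad(t\to\infty).$$

Every control law satisfies $\limsup_{t\to\infty}t\,(\sup_a\mathbb Ex_t^2-1)\ge1$.

*Remark 4.* Together with Theorem 7, this gives $\sup_a\mathbb Ex_t^2\le1+C/t$ for the self-tuning regulator at all $t\ge T_{\rm st}$, with $C$ depending only on $\beta$. The constant 1 agrees with the logarithm laws in [7], [3], and the lower bound is in the spirit of [7]. The point of the upper bound is that it holds in expectation, at each time, and uniformly over all real $a$.

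In this section, all estimates for (4) are uniform in $a$, and constants do not depend on $t$.

*Lemma 9:* Under (4), for every $q\ge1$ and $\eta>0$ we have $\|v_t\|_q+\|Y_t/X_t\|_q\le t^{\eta-1/2}$ for all sufficiently large $t$.

*Proof.* Put $n=J+1$ and let $k>n$. Lemma 6 and (11) give $|x_k|\le R_k^Ce^{CD_1}$. Since $X_n\ge e^{-2D_1}$, it follows that $X_k/X_n\le1+kR_k^Ce^{CD_1}$. By (12), every $L^r$ norm of $\log(X_k/X_n)$ is $O(\log k)$.

We now use the method of mixtures [2]. Given $w_0,\dots,w_n$, the variable $\exp[\rho(Y_k-Y_n)-\rho^2(X_k-X_n)/2]$ has mean one for every real $\rho$. Averaging over $\rho\sim N(0,1/X_n)$ shows that

$$U_k=\sqrt{X_n/X_k}\,\exp\frac{(Y_k-Y_n)^2}{2X_k}$$

has mean one. All moments of $\log^+U_k$ are therefore bounded, and

$$Y_k^2/X_k\le2W_n+4\log^+U_k+2\log(X_k/X_n)$$

has $L^r$ norm $O(\log k)$. The $L^r$ norm of a maximum of $t$ variables is at most $t^{1/r}$ times their largest norm. Since $r$ is arbitrary, every moment of $R_t$ grows more slowly than any positive power of $t$.

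The claim follows from $|Y_t/X_t|\le R_tX_t^{-1/2}$, Lemma 6, the first inequality in (11), Proposition 3 and Hölder's inequality. □

*Proof of Theorem 8.* Put $\mu=\mathbb Ef(w_0)^2$, $\tau=\mu t$ and $\delta=\min(\beta,1)/3$. By Lemma 9 and (2), there is a fixed $m\ge3$ such that

$$\|f_k-f(w_{k-1})\|_{12}\le Ck^{-\delta},\qquad k>m.$$

Comparison with a sum of independent variables gives $\|X_{t-1}-X_m-\tau\|_6=O(t^{1-\delta})$.

In the expression $-v_{t+1}=f_tY_{t-1}/X_{t-1}$, replace $f_t$ by $f(w_{t-1})$ and then $X_{t-1}$ by $X_m+\tau$. By Lemma 9 and Hölder's inequality, each error is $o(t^{-1/2})$ in $L^2$. Next replace $Y_{t-1}$ by $Y_m+N_t$, where $N_t=\sum_{k=m+2}^{t-2}f(w_{k-1})w_k$. The difference is

$$f_{m+1}w_{m+1}+f_{t-1}w_{t-1}+\sum_{k=m+2}^{t-2}\big(f_k-f(w_{k-1})\big)w_k.$$

The first two terms are bounded in $L^4$. The sum is independent of $w_{t-1}$ and has orthogonal terms, with total $L^2$ norm $O(t^{1/2-\delta})$. Thus

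$$\Big\|v_{t+1}+f(w_{t-1})\frac{Y_m+N_t}{X_m+\tau}\Big\|_2=o(t^{-1/2}).$$

The variables $w_{t-1}$, $N_t$ and $(X_m,Y_m)$ are independent, and $N_t$ has mean zero and variance $\tau+O(1)$. With $\xi=(f_1,\dots,f_m)/\sqrt\tau$, we obtain

$$t\,\mathbb Ev_{t+1}^2=\mathbb Eh(\xi)+o(1),\qquad h(\xi)=\frac{1+(\sum_{k=1}^m\xi_kw_k)^2}{(1+|\xi|^2)^2}\le\frac{1+W_m}{1+|\xi|^2}.\tag{18}$$

For fixed $a$, dominated convergence gives $\mathbb Eh(\xi)\to1$. It remains to prove that $\mathbb Eh(\xi)\le1+o(1)$ uniformly in $a$.

Put $\ell=\log\tau$. Let $\sigma$ be the first $k\le m-2$ with $|\xi_k|\ge1/\ell$, and let $\sigma=m-1$ if there is none. Define $\xi'$ by

$$\xi'_\sigma=\xi_\sigma,\qquad\xi'_{\sigma+1}=f(v_{\sigma+1})/\sqrt\tau,$$

with all other entries zero. The event $\{\sigma=k\}$, and the value of $\xi'$ on it, are determined by $w_0,\dots,w_{k-1}$. Integrating out $w_k$ and $w_{k+1}$ gives

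$$\mathbb Eh(\xi')=\mathbb E(1+|\xi'|^2)^{-1}\le1.$$

By the bound in (18), it suffices to show that $h(\xi)-h(\xi')\to0$ uniformly on each event $\{W_m\le K\}$. On such an event, (2) gives

$$|\xi_{\sigma+1}-\xi'_{\sigma+1}|\le C\tau^{-1/(2\max(1,\beta))}(1+|\xi'|).$$

If $|\xi'|\ge\ell$, then $|\xi|\ge\ell/2$ for large $t$, and both values of $h$ are $O(\ell^{-2})$.

Suppose instead that $|\xi'|<\ell$. Then $\xi_k-\xi_k'\to0$ uniformly for $k\le\sigma+1$. If further entries remain, then $X_\sigma\ge\tau/\ell^2$ and $X_{\sigma+1}\le C\tau\ell^2$. Induction in (9) gives $x_k=O(\ell^2)$ for $\sigma+2\le k\le m$. Hence $|\xi-\xi'|\to0$ uniformly. Since $h$ is uniformly continuous in $\xi$, uniformly for bounded noise, the first assertion follows.

For the second assertion, take any law for which the upper limit is finite, and work under $\mathbb P_1$. Then $\mathbb E_1v_k^2=O(1/k)$ for large $k$. So $\sum_{k\le t}v_k^2$ and $\max_{k\le t}w_k^2$ are both $O(\log t)$ in probability. By (2) and Jensen's inequality,

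$$\frac1t\sum_{k=1}^t\big(f_k-f(w_{k-1})\big)^2\to0$$

in probability. Thus $Z_{t-1}/t\to\mu$ in probability, while $f_t^2$ converges in distribution to $f(w_0)^2$. By (6) and Fatou's lemma,

$$\liminf_{t\to\infty}t\,(\mathbb E_1x_{t+1}^2-1)\ge\liminf_{t\to\infty}\mathbb E_1\frac{tf_t^2}{Z_{t-1}}\ge1.\qquad\square$$

## VI. CONCLUSIONS AND EXTENSIONS

For Gaussian noise, the limits of the parameter independent bound in [11] are now known. Its starting time can be lowered from 10 to 6, and no further by any continuous law. A singular law reaches 5, and no law reaches 4. The asymptotic constant 704 can be lowered to 1, which is optimal.

Such a bound extends to the power nonlinearities of degree below 4, and to no others. Near that limit, self-tuning control remains asymptotically optimal, yet its settling time is exponential in the best possible one. The cause is a run of small states that hides the parameter, followed by a burst that amplifies the resulting error.

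Several questions remain. We have not determined whether a continuous law can save one step in the exceptional cases of Remark 2. It is also natural to ask for the finite time thresholds behind the multi-parameter criterion of [12], and for the settling time when probing inputs are subject to a moment constraint.

## REFERENCES

[1] K. J. Åström and B. Wittenmark. On self-tuning regulators. *Automatica*, 9:185–199, 1973.

[2] V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32:1902–1933, 2004.

[3] L. Guo. Convergence and logarithm laws of self-tuning regulators. *Automatica*, 31(3):435–450, 1995.

[4] L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 42(11):1488–1499, 1997.

[5] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

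[6] V. F. R. Jones. Index for subfactors. *Inventiones Mathematicae*, 72:1–25, 1983.

[7] T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Advances in Applied Mathematics*, 7:23–45, 1986.

[8] C. Li and L.-L. Xie. On robust stability of discrete-time adaptive nonlinear control. *Systems & Control Letters*, 55:452–458, 2006.

[9] Z. Liu. Fundamental limits of adaptive stabilization with an unknown growth exponent. arXiv:2609.02740, 2026.

[10] Z. Liu and C. Li. Is it possible to stabilize discrete-time parameterized uncertain systems growing exponentially fast? arXiv:1810.08128, 2018.

[11] A. Rantzer. Concentration bounds for single parameter adaptive control. In *Proceedings of the American Control Conference*, 2018.

[12] L.-L. Xie and L. Guo. Fundamental limitations of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 44(9):1777–1782, 1999.

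## APPENDIX: PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* For $\beta\ge4$, the inequality $s_j\ge2s_{j-1}\ge0$ implies $s_{j+1}\ge\beta s_j/2\ge2s_j$, so induction applies.

For $\beta<4$, the roots of $z^2-\beta z+\beta$ are $\sqrt\beta e^{\pm i\theta}$, which gives the formula. Hence $s_1,\dots,s_J>0\ge s_{J+1}$, with $s_{J+1}=0$ exactly when $\pi/\theta$ is an integer. The ordering follows from $s_j-s_{j-1}=s_{j+1}/\beta$. At a threshold exponent, $\theta\le\pi/3$, so $\beta\ge1$, and $s_J=s_{J-1}\ge1$. □

*Proof of Proposition 2.* Subtract the identities

$$\begin{aligned}\Phi_j&=(s_j-s_{j-1})L_{t-j}-s_jL_{t-j-1},\\ \Phi_{j+1}&=(s_j-s_{j-1})\beta\Delta_{t-j-1}-s_jL_{t-j-1}.\qquad\square\end{aligned}$$

*Proof of Proposition 3.* This is a version of [11, Lemma 7] for general $\beta$. Put $\psi(\rho)=\mathbb Ee^{-\rho f(w_0)^2}$. The ratio $-\log\psi(\rho)/\log(1+\rho)$ is positive and continuous on $(0,\infty)$. It tends to $\mathbb Ef(w_0)^2$ at zero and to $1/(2\beta)$ at infinity. Hence $\psi(\rho)\le(1+\rho)^{-c}$ for some $c>0$.

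For every real $v$, the variable $|v+w_0|$ is stochastically at least as large as $|w_0|$. With $X_t=\sum_{k=1}^tf(x_k)^2$, successive conditioning therefore gives $\mathbb Ee^{-\rho X_t}\le(1+\rho)^{-ct}$. For $ct>q$,

$$\mathbb EX_t^{-q}\le\frac1{\Gamma(q)}\int_0^\infty\frac{\rho^{q-1}}{(1+\rho)^{ct}}\,d\rho=\frac{\Gamma(ct-q)}{\Gamma(ct)}=O(t^{-q}).\qquad\square$$
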